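\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\N{\mathcal{N}}
\def\F{\mathcal{F}}
\def\ind{\mathbb{I}}
\def\Tr{\mathrm{Tr}}
\def\SVD{\mathtt{SVD}}
\def\ERR{\mathrm{ERR}}
\def\err{\mathrm{err}}
\def\eps{\varepsilon}
\def\tx{\widetilde{x}}
\def\td{\widetilde{d}}
\def\tu{\widetilde{u}}
\def\tv{\widetilde{v}}
\def\tg{\widetilde{\gamma}}
\def\tU{\widetilde{U}}
\def\tV{\widetilde{V}}
\def\tW{\widetilde{W}}
\def\tG{\widetilde{G}}
\def\tPi{\widetilde{\Pi}}
\def\ST{S_{\mathrm{T}}}

\title{Data Filtering in Multimodal Contrastive Learning:\\
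A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Web-scale multimodal datasets contain many mismatched pairs, which are often removed by a
teacher model before a student is trained. Pareek, Oh and Du studied this procedure in a linear
Gaussian model with $n$ pairs, clean fraction $\eta$ and latent dimension $r$. Their main theorem
asserts that filtering improves the error from $1/(\eta\sqrt n)$ to $1/\sqrt{\eta n}$ for
$\eta\ge r^{-2}$, and to $1/\sqrt n$ for smaller $\eta$. We show that the theorem is false as
stated, so it has no proof at full strength: for fixed $r$ and noise levels, the error is at least
of order $1/(\eta\sqrt n)$ at every threshold. We then give a short proof of a corrected theorem.
It yields $(i)$ the stated bound, unchanged, for all $\eta\ge r^{-2}$, and $(ii)$ the stated bound
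plus a fraction of the teacher's error for smaller $\eta$. Repeating the filtering step removes
the extra term for every $\eta$. All of these results come from one Gaussian regression identity.
\end{abstract}

\section{Introduction}\label{sec-intro}

Contrastive models such as CLIP \cite{radford} are trained on image--text pairs collected from
the web, and in many of these pairs the text does not describe the image. A common remedy is
\emph{teacher-based filtering}: train one model, keep the pairs to which it gives a high
similarity score, and train a second model on them \cite{gadre,fang}.

Pareek, Oh and Du \cite{pod} asked how much this gains when the teacher must itself be learned
from the corrupted data. In their model a pair is clean with probability $\eta$, and learning
without a filter has error of order $1/(\eta\sqrt n)$. Their Theorem~1 states that one round of
filtering achieves $\min\{\eta^{-1/2},r\}/\sqrt n$, up to factors involving the dimensions and
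the noise. Their argument analyzes an oracle filter that knows the true parameters, and then
compares the teacher with the oracle.

We work with the teacher directly. Its score sees the noise of a sample only through $r$ linear
measurements. Regressing the noise on these measurements shows exactly how selection passes the
teacher's error to the student. This shortens the analysis, and it exposes a term that is missing
from \cite[Theorem 1]{pod}.

\textbf{Contributions.} We do not prove \cite[Theorem 1]{pod} in full, because it is false. We
prove the following instead.
\begin{itemize}
\item Theorem~\ref{thm-main} is a corrected statement with the same algorithm and hypotheses. It
gives the original conclusion throughout the large $\eta$ regime, and also in the small $\eta$
regime when the noise is low enough. Its proof needs no score densities, conditional tail
expectations, log-concavity, or interpolation between teacher and oracle.
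\item Theorem~\ref{thm-lower} shows that no threshold improves the order $1/(\eta\sqrt n)$ when $r$
and the noise levels are fixed. This refutes both of the stated rates as $\eta\to0$.
\item Theorem~\ref{thm-repeat} recovers the original bound for every $\eta$, from the same number
of samples, by allowing logarithmically many rounds of filtering.
\end{itemize}

\section{Related work}\label{sec-related}

The model, the Train-Filter-Train algorithm and the two thresholds analyzed below are taken from
\cite{pod}, as is the observation that corrupted pairs with a high score carry signal. We use
none of that paper's lemmas, and we know of no other proof or correction of its main theorem. The
reduction of linear contrastive learning to an SVD and the unfiltered rate are due to Nakada et
al.\ \cite{nakada}. We rederive both in the form we need.

The dependence of a student on its teacher's error is familiar from self-training. Oymak and
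Gulcu \cite{oymak} quantify it for thresholded pseudo-labels in a Gaussian mixture. Alternating
between selection and retraining is analyzed for generalized linear models by Shen and Sanghavi
\cite{shen}, and is studied empirically for CLIP by Nicolicioiu et al.\ \cite{nicolicioiu}.

Our tools are classical. Splitting a Gaussian vector into the part that a nonlinearity sees and an
independent remainder is standard for single-index models \cite{brillinger,plan}.
Lemma~\ref{lem-perturb} is an elementary bound of Wedin's type \cite{wedin}. The second moment of
a likelihood ratio, used in Appendix~\ref{app-lower}, is the usual tool for lower bounds in
testing. Theorem~\ref{thm-repeat} follows the pattern of contraction plus fresh noise found in the
noisy power method \cite{hardt} and in sample-splitting EM \cite{bwy}.

\section{Setup}\label{sec-setup}

Section~\ref{sec-model} recalls the data model of \cite{pod}, and Section~\ref{sec-cl} recalls the
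training objective and the error metric.

\subsection{Bimodal data model}\label{sec-model}

Let $U\in\R^{d\times r}$ and $\tU\in\R^{\td\times r}$ have orthonormal columns. We observe $n=2N$
independent copies of
\[
 x=Uz+\xi,\qquad \tx=\tU\widetilde z+\widetilde\xi,\qquad \widetilde z=cz+(1-c)z'.
\]
Here $c\sim\mathrm{Ber}(\eta)$, $z,z'\sim\N(0,I_r)$, $\xi\sim\N(0,\gamma^{-1}I_d)$ and
$\widetilde\xi\sim\N(0,\tg^{-1}I_{\td})$ are independent, with $\eta\in(0,1]$ and
$\gamma,\tg\in(0,\infty)$. A pair is \emph{clean} if $c=1$ and \emph{corrupted} if $c=0$. We write
$\E_1$ and $\E_0$ for the corresponding conditional expectations. In both cases
$x\sim\N(0,\Sigma)$, where $\Sigma=UU^\top+\gamma^{-1}I$.

\textbf{Notation.} Put $\Pi=I-UU^\top$, $\tPi=I-\tU\tU^\top$, $D=\max\{d,\td\}$,
$\gamma_*=\min\{\gamma,\tg\}$, and
\[
 a=1+\gamma^{-1},\qquad b=1+\tg^{-1},\qquad \kappa=ab,\qquad
 \nu=\frac1{1+\gamma_*},\qquad \eps=\frac1\eta\sqrt{\frac{\kappa D}{n}}.
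\]
The operator norm is $\|\cdot\|$ and the $k$th singular value is $\sigma_k$. Outside
Appendix~\ref{app-lower}, $C$ and the constants in $\lesssim$ are absolute, and $C$ may change from
line to line. The sample size condition of \cite{pod}, namely $n\gtrsim\kappa D/\eta^2$, reads
\begin{equation}\label{eq-n}
 \eps\le c_0\quad\text{for a sufficiently small absolute constant }c_0>0.
\end{equation}

\subsection{Contrastive learning formulation}\label{sec-cl}

For encoders $G\in\R^{r\times d}$ and $\tG\in\R^{r\times\td}$, let
$s_{ij}=\langle Gx_i,\tG\tx_j\rangle$. Training on $m\ge2$ pairs with sample cross-covariance $S$
and regularization $\rho>0$ means minimizing
\[
 \frac1{m(m-1)}\sum_{i\ne j}(s_{ij}-s_{ii})+\frac\rho2\|G^\top\tG\|_F^2
 =\frac\rho2\Big\|G^\top\tG-\frac S\rho\Big\|_F^2-\frac{\|S\|_F^2}{2\rho}.
\]
The equality holds because the first term on the left is $-\Tr(GS\tG^\top)$. By the Eckart--Young
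theorem, the minimizers satisfy $\rho\,G^\top\tG=\SVD_r(S)=V\Lambda\tV^\top$, the SVD of $S$
truncated to $r$ terms. The learned subspaces are spanned by $V$ and $\tV$. When these are not
unique, our results hold for every choice. The $\sin\Theta$ error of \cite{pod} and its operator
norm version are
\[
 \ERR=\max\{\|\Pi V\|_F,\|\tPi\tV\|_F\},\qquad \err(S)=\max\{\|\Pi V\|,\|\tPi\tV\|\},
\]
so that $\err(S)\le\ERR\le\sqrt r\,\err(S)$. With fewer than two pairs the objective is undefined.
We count this as a failure and set $\ERR=\sqrt r$.

A \emph{filter} is a function $\phi(x,\tx)\in\{0,1\}$. Given a batch of $N$ pairs, let
$\mathcal I$ index those with $\phi=1$, let $\overline x,\overline{\tx}$ be their sample means, and
define
\[
 S_\phi=\frac1N\sum_{i\in\mathcal I}(x_i-\overline x)(\tx_i-\overline{\tx})^\top,
 \qquad E_\phi=\E[\phi\,x\tx^\top].
\]
Positive scalars do not affect the learned subspaces, so training on the retained pairs amounts to
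computing $\SVD_r(S_\phi)$. For a teacher, such a scalar only rescales the threshold. We therefore
drop $\rho$.

\section{Baseline: unfiltered contrastive learning}\label{sec-baseline}

We first bound the error without a filter, which is also the teacher's error. The proof uses two
general tools from Appendix~\ref{app-lemmas}: a perturbation bound (Lemma~\ref{lem-perturb}) and a
concentration bound for $S_\phi$ (Lemma~\ref{lem-conc}).

\begin{proposition}[cf.\ {\cite[Theorem 3.1]{nakada}}]\label{prop-teacher}
Assume \eqref{eq-n}. Let $\ST$ be the matrix $S_\phi$ for $\phi\equiv1$ on $n/2$ pairs, and let
$M=\SVD_r(\ST)$. With probability at least $1-e^{-D}/4$,
\begin{equation}\label{eq-teacher}
 \|\ST-\eta U\tU^\top\|\le C\eta\eps,\qquad \|M-\eta U\tU^\top\|\le\eta/4,\qquad
 \err(M)\le C\eps\le1/2.
\end{equation}
\end{proposition}

\begin{proof}
Since $\E[x\tx^\top]=\eta U\tU^\top$, the first bound is Lemma~\ref{lem-conc} with $w=1$ and $s=D$.
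The second follows because $\|M-\ST\|=\sigma_{r+1}(\ST)\le\|\ST-\eta U\tU^\top\|$. The third is
Lemma~\ref{lem-perturb} with $R=\Pi$, together with its transpose.
\end{proof}

Thus the unfiltered rate is $\ERR\lesssim T_1$, where $T_1:=\sqrt r\,\eps$.

\section{Teacher-based filtering}\label{sec-filtering}

We now turn to the algorithm of \cite{pod} and the guarantee stated for it.

\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{Input:} $n$ pairs and a threshold $\theta\in\R$.
\State \textbf{Step 1 (Train):} Compute the teacher $M=\SVD_r(\ST)$ from the first half of the data.
\State \textbf{Step 2 (Filter):} Apply $\phi=\ind\{x^\top M\tx>\theta\}$ to the second half.
\State \textbf{Step 3 (Train):} Return the student $\SVD_r(S_\phi)$.
\end{algorithmic}
\caption{Train-Filter-Train \cite{pod}.}\label{alg-one}
\end{algorithm}

\begin{claim}[{\cite[Theorem 1]{pod}}]
If $r\ge2$ and \eqref{eq-n} holds, there is a threshold $\theta^*$ for which, with probability
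$1-e^{-\Omega(D)}$, Algorithm~\ref{alg-one} has
$\ERR\lesssim\min\{T_{0.5},T_0\}+\widetilde O(1/n)$, where
\[
 T_{0.5}=\sqrt{\frac{rD\,\mathrm{poly}(\gamma^{-1},\tg^{-1})}{\eta n}},\qquad
 T_0=\sqrt{\frac{r^3D\,\mathrm{poly}(\gamma^{-1},\tg^{-1})}{n}}.
\]
\end{claim}

Here $\widetilde O$ hides the dimensions and the noise levels. In our upper bounds the polynomial
is $\kappa^5$, so that
\begin{equation}\label{eq-rates}
 T_{0.5}=\kappa^2\sqrt\eta\;T_1,\qquad T_0=\kappa^2r\eta\;T_1,
\end{equation}
and $T_{0.5}\le T_0$ exactly when $\eta\ge r^{-2}$. Our main result is the following correction.

\begin{theorem}\label{thm-main}
Assume \eqref{eq-n}. There is a threshold $\theta^*\in\R$ for which, with probability at least
$1-e^{-D}$, Algorithm~\ref{alg-one} satisfies
\[
 \ERR\;\lesssim\;\min\{T_{0.5},T_0\}\;+\;\nu\,T_1\,\ind\{\eta<r^{-2}\}.
\]
In particular, the conclusion of the Claim holds, without the $\widetilde O(1/n)$ term, whenever
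$\eta\ge\min\{r^{-2},\nu/r\}$.
\end{theorem}

The extra term has order $1/(\eta\sqrt n)$. The next theorem shows that this order cannot be
improved.

\begin{theorem}\label{thm-lower}
Fix $r\ge1$ and $\gamma,\tg\in(0,\infty)$. There are $c_*,C_*>0$, depending only on these three
parameters, with the following property. For all $D\ge C_*$, $\eta\in(0,1]$, $n\ge C_*D/\eta^2$ and
$\theta\in\R$, Algorithm~\ref{alg-one} satisfies
\[
 \Pr\Big(\ERR\ge\frac{c_*}\eta\sqrt{\frac Dn}\Big)\ge0.9.
\]
This remains true if $\theta$ depends on the first half of the data.
\end{theorem}

\begin{corollary}\label{cor-false}
The Claim is false for every choice of the polynomial and the constants. It remains false if only
one of $T_{0.5},T_0$ is kept, and if $\widetilde O(1/n)$ may hide an arbitrary function of $\eta$.
\end{corollary}

\begin{proof}
Take $r=2$ and $\gamma=\tg=1$. Fix $d=\td\ge C_*$ so large that the failure probability in the
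Claim is below $1/2$. For every $\eta\le1/4$ and all large $n$, the events in the Claim and in
Theorem~\ref{thm-lower} intersect. Since $T_0\le T_{0.5}$, either rate then gives
\[
 \frac{c_*}\eta\sqrt{\frac Dn}\le C\sqrt{\frac D{\eta n}}+\frac{f(\eta,D)}n
\]
for some finite $f(\eta,D)$. Letting $n\to\infty$ yields $c_*\le C\sqrt\eta$, which fails for
small $\eta$.
\end{proof}

\begin{remark}[The gap in the earlier argument]\upshape
The comparison of teacher and oracle in \cite[Lemma 10]{pod} has constants that depend on the
oracle matrix $M_{\mathrm O}=(\eta/\rho_{\mathrm T})U\tU^\top$, where $\rho_{\mathrm T}$ is the
teacher's regularization. In \cite[Appendix G]{pod}, Step 4.2 treats these constants as absolute,
and Step 5 then removes the teacher's error by taking $\rho_{\mathrm T}$ large. But scaling the
score and the threshold together does not change which pairs are retained. What matters is the
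teacher's error \emph{relative} to $\|M_{\mathrm O}\|$, and this does not depend on
$\rho_{\mathrm T}$.
\end{remark}

Two other findings of \cite{pod} agree with our results. First, the stated rate is correct for the
oracle filter: the proof of Theorem~\ref{thm-main} with $M=\eta U\tU^\top$ produces no extra term.
Second, the synthetic experiment there uses $\gamma=\tg=10^4$ and $\eta\ge10^{-3}$. These values
satisfy $\eta\ge\nu/r$, so the extra term is dominated by $T_0$.

Since a round of filtering shrinks the teacher's error by a constant factor, it is natural to
repeat it.

\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{Input:} $n$ pairs and batch sizes $N_{L-1},\dots,N_0$ with sum at most $n/2$.
\State \textbf{Train:} Compute $W\Lambda\tW^\top=\SVD_r(\ST)$ from the first half of the data.
\State \textbf{For} $j=L-1,\dots,0$: apply $\phi=\ind\{x^\top W\tW^\top\tx>0\}$ to $N_j$ unused
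pairs, and set $W\Lambda\tW^\top\gets\SVD_r(S_\phi)$.
\State \textbf{Output:} The last model $W\Lambda\tW^\top$.
\end{algorithmic}
\caption{Repeated filtering.}\label{alg-many}
\end{algorithm}

\begin{theorem}\label{thm-repeat}
Assume \eqref{eq-n}. For every $\eta\in(0,1]$, the bound $\ERR\lesssim\min\{T_{0.5},T_0\}$ is
achieved with probability at least $1-e^{-D}$, either by Algorithm~\ref{alg-one} with a suitable
threshold or by Algorithm~\ref{alg-many} with $L\lesssim\kappa\log(2/\eta)$ suitable batches. The
choice between the two depends only on $\eta$, $r$ and $\kappa$.
\end{theorem}

We prove Theorem~\ref{thm-main} in Section~\ref{sec-analysis}, Theorem~\ref{thm-lower} in
Appendix~\ref{app-lower}, and Theorem~\ref{thm-repeat} in Appendix~\ref{app-repeat}.

\section{Analysis of the filtering algorithm}\label{sec-analysis}

Section~\ref{sec-score} derives the regression identity, and Section~\ref{sec-threshold} applies
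it to two thresholds. The teacher is independent of the pairs it filters, so we treat its SVD
$M=W\Lambda\tW^\top$ as fixed. We bound the error in the first modality only, since the second is
symmetric.

\subsection{What the score sees}\label{sec-score}

The score $x^\top M\tx$ depends on $x$ only through $u=W^\top x$. Let $J=\Pi W$ be the teacher's
error. We regress $W^\top\xi$ on $u$ by setting
\[
 K=\gamma^{-1}(W^\top\Sigma W)^{-1},\qquad \zeta=W^\top\xi-Ku,\qquad \xi'=(I-WW^\top)\xi.
\]
Since $\Pi x=\Pi\xi=JW^\top\xi+\Pi\xi'$, we obtain
\begin{equation}\label{eq-key}
 \boxed{\;\Pi x=JKu+J\zeta+\Pi\xi'.\;}
\end{equation}
Three facts about these terms follow from the definitions.
\begin{enumerate}
\item[(F1)] The vector $\xi'$ is centered Gaussian and independent of $(c,u,\zeta,\tx)$, because it
is independent of $W^\top\xi$.
\item[(F2)] Given either value of $c$, the vector $\zeta$ is centered Gaussian with covariance
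$\gamma^{-1}(I-K)\preceq\gamma^{-1}I$. It is uncorrelated with $u$, so given $c=0$ it is
independent of $(u,\tx)$.
\item[(F3)] We have $W^\top\Sigma W=aI-J^\top J$. Hence, if $\|J\|\le1/2$, then
$(1+\gamma)^{-1}I\preceq K\preceq\lambda I$, where $\lambda:=(1+\frac34\gamma_*)^{-1}\le\frac43\nu$.
\end{enumerate}

\begin{lemma}\label{lem-bias}
Let $\phi$ be a filter that depends only on $(u,\tx)$, and let $q=\Pr(\phi\ne c)$. Then
\[
 \|\Pi E_\phi\|\le\|J\|\sqrt{\kappa q},\qquad
 \|(\Pi-JKW^\top)E_\phi\|\le\eta\|J\|\sqrt\kappa.
\]
\end{lemma}

\begin{proof}
Multiply \eqref{eq-key} by $\phi\,\tx^\top$ and take expectations. The term with $\xi'$ vanishes by
(F1). Using $\E[c\,\xi\tx^\top]=0$ for the first identity below, and (F2) for the second, we get
\[
 \Pi E_\phi=J\,\E[(\phi-c)W^\top\xi\,\tx^\top],\qquad
 (\Pi-JKW^\top)E_\phi=\eta J\,\E_1[\phi\,\zeta\tx^\top].
\]
Test the two expectations against unit vectors and apply Cauchy--Schwarz, recalling that $\xi$ is
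independent of $\tx$. Their norms are at most $\sqrt{q\gamma^{-1}b}$ and $\sqrt{\gamma^{-1}b}$, and
$\gamma^{-1}b\le\kappa$.
\end{proof}

\subsection{Analysis of thresholding}\label{sec-threshold}

When $r$ is large, the threshold $\eta r/2$ classifies nearly every pair correctly. The first bound
in Lemma~\ref{lem-bias} then makes the teacher's error harmless.

\begin{proposition}\label{prop-half}
Assume \eqref{eq-n} and \eqref{eq-teacher}, and let $r\ge C_1\kappa\log(2\kappa/\eta)$ for a large
absolute constant $C_1$. Apply $\phi=\ind\{x^\top M\tx>\eta r/2\}$ to $n/2$ fresh pairs. With
probability at least $1-e^{-D}/4$, we have $\err(S_\phi)\lesssim\sqrt\eta\,\eps$.
\end{proposition}

\begin{proof}
The variable $x^\top M\tx/\eta$ has mean $0$ given $c=0$, and mean
$\Tr(U^\top M\tU)/\eta\ge3r/4$ given $c=1$. In either case it is a quadratic form in a standard
Gaussian vector, whose symmetric matrix has rank at most $2r$ and norm at most
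$\frac54\sqrt\kappa$. A misclassification requires a deviation of at least $r/4$ from the mean. By
the Hanson--Wright inequality,
\[
 q\le2e^{-r/(C\kappa)}\le\eta^3/(12\kappa).
\]
For unit vectors $v,\tv$ we have $\E[(v^\top x)^2(\tv^\top\tx)^2]\le3\kappa$, so Cauchy--Schwarz
gives
\[
 \|E_\phi-\eta U\tU^\top\|=\|\E[(\phi-c)x\tx^\top]\|\le\sqrt{3\kappa q}\le\eta/2.
\]
Thus $\sigma_r(E_\phi)\ge\eta/2$. Lemma~\ref{lem-bias} gives $\|\Pi E_\phi\|\lesssim\eta^{3/2}\eps$.
Since $q\le\eta^2$ and $\Pr(\phi=1)\ge\eta-q\ge\eta/4$, Lemma~\ref{lem-conc} applies with $w=\eta$
and $s=D$, and gives $\|S_\phi-E_\phi\|\lesssim\eta^{3/2}\eps$. Now apply Lemma~\ref{lem-perturb}
with $R=\Pi$.
\end{proof}

When $\eta$ is small, the threshold $0$ retains mostly corrupted pairs. Eq.~\eqref{eq-power} below
shows that these pairs point along the columns of $\Sigma M$. Filtering therefore acts on the
teacher as one step of the power method for $\Sigma$.

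\begin{proposition}\label{prop-zero}
Let $M$ have rank $r$, with $\sigma_1(M)\le2\sigma_r(M)$ and $\err(M)\le1/2$. Let
$\eta\sqrt r\le c_1$ for a small absolute constant $c_1\le1/2$. Apply $\phi=\ind\{x^\top M\tx>0\}$
to $N\ge Cs$ fresh pairs, where $s\ge D$. With probability at least $1-e^{-s}/4$,
\[
 \err(S_\phi)\le(\lambda+C\eta\sqrt r)\,\err(M)+C\sqrt{rs/N}.
\]
\end{proposition}

\begin{proof}
Given $c=0$ and $\tx$, the filter restricts $x\sim\N(0,\Sigma)$ to a half-space through the origin.
Hence $\Pr(\phi=1)\ge(1-\eta)/2\ge1/4$, and
\begin{equation}\label{eq-power}
 \E_0[\phi\,x\mid\tx]=\frac{\Sigma M\tx}{\sqrt{2\pi}\,h},\qquad h:=\|\Sigma^{1/2}M\tx\|.
\end{equation}
With $\tu=\tW^\top\tx$, this gives
\[
 W^\top\E_0[\phi\,x\tx^\top]\tW=(2\pi)^{-1/2}\,(W^\top\Sigma W)\,\Lambda\,\E[\tu\tu^\top/h].
\]
By (F3), $W^\top\Sigma W\succeq\frac34aI$, and likewise $\mathrm{Cov}(\tu)\succeq\frac34bI$. Also
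$\E h\le\sigma_1(M)\sqrt{\kappa r}$. For a unit vector $v$, Cauchy--Schwarz therefore gives
\[
 \E\big[(v^\top\tu)^2/h\big]\ge\frac{(\E|v^\top\tu|)^2}{\E h}
 \gtrsim\frac b{\sigma_1(M)\sqrt{\kappa r}}.
\]
Multiplying the least singular values of the three factors shows that
$\sigma_r(\E_0[\phi\,x\tx^\top])\gtrsim\sqrt{\kappa/r}$. The clean pairs contribute to $E_\phi$ a
matrix of norm at most $\eta\sqrt\kappa\le c_1\sqrt{\kappa/r}$. So
$\sigma_r(E_\phi)\gtrsim\sqrt{\kappa/r}$.

Let $V$ hold the top $r$ left singular vectors of $S_\phi$, and put $R=\Pi-JKW^\top$. Combine
Lemma~\ref{lem-perturb}, the second bound in Lemma~\ref{lem-bias}, and Lemma~\ref{lem-conc} with
$w=1$:
\[
 \|\Pi V\|\le\|JK\|+\|RV\|
 \le\lambda\|J\|+C\,\frac{\eta\|J\|\sqrt\kappa+\sqrt{\kappa s/N}}{\sqrt{\kappa/r}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
A sufficiently negative threshold retains the whole second half with probability at least
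$1-e^{-D}/4$. By Proposition~\ref{prop-teacher}, applied to that half, the rate $T_1$ is therefore
always available. For the other two thresholds we condition on \eqref{eq-teacher}, which implies
$\sigma_1(M)\le2\sigma_r(M)$. In each case the total failure probability is at most $e^{-D}/2$. We
compare rates using \eqref{eq-rates}.

\textbf{Large $\eta$: $\eta\ge r^{-2}$.} If Proposition~\ref{prop-half} applies, then
$\theta^*=\eta r/2$ gives $\ERR\lesssim\sqrt\eta\,T_1\le T_{0.5}$. Otherwise
$r<C_1\kappa\log(2\kappa r^2)\lesssim\kappa(\kappa r^2)^{1/8}$, so $r\lesssim\kappa^{3/2}$. Then
$\kappa^2\sqrt\eta\gtrsim1$, and already $T_1\lesssim T_{0.5}$.

\textbf{Small $\eta$: $\eta<r^{-2}$.} If $\eta\sqrt r\le c_1$, take $\theta^*=0$. Since
$\sqrt{D/n}\le\eta\eps$, Proposition~\ref{prop-zero} with $s=D$ gives
$\ERR\lesssim(\nu+\eta\sqrt r)T_1\le\nu T_1+T_0$. Otherwise $T_0\ge c_1T_1$, and already
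$T_1\lesssim T_0$.

Finally, $\nu T_1\le T_0$ when $\eta\ge\nu/r$, which proves the last assertion.
\end{proof}

\section{Conclusion}\label{sec-conclusion}

Filtering helps in two ways in this model. When the latent dimension is large enough for the score
to identify the clean pairs, one round gives the rate $1/\sqrt{\eta n}$. When the retained pairs
are mostly corrupted, one round reduces the teacher's error only by a factor that stays bounded as
$\eta\to0$, and further rounds give a rate independent of $\eta$. We have not tracked the
dependence of $c_*$ on $(r,\gamma,\tg)$, so the exact range of $\eta$ in which one round attains
$\min\{T_{0.5},T_0\}$ remains open.

\appendix

\section{Lemmas}\label{app-lemmas}

We use three standard facts without proof.
\begin{itemize}
\item \emph{Bernstein's inequality} \cite[Theorem 2.10]{blm}. If $Y_1,\dots,Y_N$ are i.i.d.\ and
$\E|Y_1|^k\le\frac{k!}2\sigma^2\beta^{k-2}$ for all integers $k\ge2$, then
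$|\frac1N\sum_iY_i-\E Y_1|\le\sqrt{2\sigma^2t/N}+\beta t/N$ with probability at least $1-2e^{-t}$.
\item \emph{The Hanson--Wright inequality} \cite[Theorem 1.1]{rv}. For a standard Gaussian vector
$g$ and a fixed matrix $H$,
$\Pr(|g^\top Hg-\Tr H|\ge t)\le2\exp(-C^{-1}\min\{t^2/\|H\|_F^2,\,t/\|H\|\})$.
\item \emph{Nets} \cite[Corollary 4.2.13 and Section 4.4.1]{vershynin}. The unit sphere of $\R^k$
has a $\frac14$-net with at most $9^k$ points. For any matrix $A$, we have
$\|A\|\le2\max|v^\top A\tv|$, where $v$ and $\tv$ range over such nets.
\end{itemize}

\begin{lemma}[Perturbation]\label{lem-perturb}
Let $\SVD_r(S)=V\Lambda\tV^\top$, $\sigma_r(E)>0$ and $\|R\|\le2$. Then
\[
 \|RV\|\le\frac{2\|RE\|+4\|S-E\|}{\sigma_r(E)}.
\]
\end{lemma}

\begin{proof}
If $\|S-E\|\ge\sigma_r(E)/2$, the right side is at least $2$. Otherwise
$\sigma_r(S)\ge\sigma_r(E)/2$ by Weyl's inequality, and the bound follows from
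$RV=RS\tV\Lambda^{-1}$.
\end{proof}

The next lemma handles the centering and the random number of retained pairs together, by
appending a constant coordinate to the data.

\begin{lemma}[Concentration]\label{lem-conc}
Let $\phi$ be a fixed filter with $\phi(-x,-\tx)=\phi(x,\tx)$. Suppose that $w\in[\eta,1]$
satisfies $p:=\Pr(\phi=1)\ge w/4$ and $\Pr(\phi=1,c=0)\le w^2$. If $s\ge D$ and $N\ge Cs/w$, then
with probability at least $1-e^{-s}/4$, at least two pairs are retained and
\[
 \|S_\phi-E_\phi\|\lesssim\sqrt{\kappa ws/N}.
\]
\end{lemma}

\begin{proof}
Let $X=(x/\sqrt a,1)$ and $\widetilde X=(\tx/\sqrt b,1)$. For unit vectors $v,\tv$, put
$Y=(v^\top X)(\tv^\top\widetilde X)$. Given $c$, each factor is Gaussian with absolute mean and
variance at most $1$, so $\E[|Y|^k\mid c]\le(Ck)^k$. Applying Cauchy--Schwarz to the corrupted part,
\[
 \E|\phi Y|^k\le\eta\,\E_1|Y|^k+w\,(\E Y^{2k})^{1/2}\le w\,k!\,C^k.
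\]
Apply Bernstein's inequality with $t=12s$ to each of the at most $9^{d+\td+2}\le9^{4s}$ pairs of
net points. The total failure probability is at most $2\cdot9^{4s}e^{-12s}\le e^{-s}/4$. By
symmetry $\E[\phi x]=0$ and $\E[\phi\tx]=0$, so outside the failure event
\[
 \left\|\frac1N\sum_{i\in\mathcal I}X_i\widetilde X_i^\top-
 \begin{pmatrix}E_\phi/\sqrt\kappa&0\\0&p\end{pmatrix}\right\|
 \le\delta:=C\sqrt{\frac{ws}N}\le\frac p2.
\]
The bottom right entry of the empirical matrix is $|\mathcal I|/N\ge p/2$, so $|\mathcal I|\ge2$.
The Schur complement of this entry is exactly $S_\phi/\sqrt\kappa$. Hence
$\|S_\phi-E_\phi\|/\sqrt\kappa\le\delta+\delta^2/(p/2)\le2\delta$.
\end{proof}

\section{A proof of Theorem~\ref{thm-lower}}\label{app-lower}

By \eqref{eq-key}, the student's error consists of a part inherited from the teacher and two noise
terms. We show that the student's error is at least a constant multiple of each noise term. By the
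triangle inequality, it is then at least a constant multiple of the inherited part.

In this appendix only, constants may depend on $(r,\gamma,\tg)$. They depend on nothing else, and
in particular not on $\theta$. By symmetry assume $d=D$, so that $\eta\eps\asymp\sqrt{d/n}$. Taking
$C_*$ large makes $d$ and $N=n/2$ as large, and $\eps$ as small, as we need. We use seven events,
each of which fails with probability at most $0.01$. The first is \eqref{eq-teacher}.

\textbf{Step 1: The teacher errs in every direction.} We show that
\begin{equation}\label{eq-J}
 \eps\lesssim\sigma_r(J)\le\|J\|\lesssim\eps.
\end{equation}
The upper bound is part of \eqref{eq-teacher}. On the first half of the data, let $A$ be the sample
covariance, with divisor $N$, of the i.i.d.\ vectors $\tU^\top\tx_i\sim\N(0,bI_r)$. The vectors
$\Pi x_i=\Pi\xi_i$ are independent of them. So, in an orthonormal basis of the range of $\Pi$, the
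matrix $\Pi\ST\tU$ has the law of $(\gamma N)^{-1/2}\Gamma A^{1/2}$, where $\Gamma$ is an
independent $(d-r)\times r$ standard Gaussian matrix. As $r$ is fixed, the law of large numbers
gives $\Gamma^\top\Gamma\succeq\frac d2I$ and $A\succeq\frac12I$ with probability at least $0.99$.
Then $\sigma_r(\Pi\ST\tU)\gtrsim\eta\eps$. Now write
\[
 J\Lambda=\Pi\ST\tW=(\Pi\ST\tU)(\tU^\top\tW)+(\Pi\ST)(\tPi\tW).
\]
By \eqref{eq-teacher}, we have $\sigma_r(\tU^\top\tW)\ge1/2$, the last product has norm
$\lesssim\eta\eps^2$, and $\|\Lambda\|\le2\eta$. Since $\eps$ is small, \eqref{eq-J} follows.

\textbf{Step 2: Decomposing the student.} Condition on the first half, which fixes $M$ and
$\theta$. Let $\F$ be generated by the pairs $(u_i,\tx_i)$ of the second half. The retained set
$\mathcal I$ is $\F$-measurable. If $|\mathcal I|\le1$, the algorithm fails and there is nothing to
prove. Otherwise define
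\[
 y_i=\tU^\top(\tx_i-\overline{\tx}),\qquad \tau^2=\sum_{i\in\mathcal I}\|y_i\|^2,\qquad
 B=NS_\phi\tU=\sum_{i\in\mathcal I}x_iy_i^\top.
\]
The $y_i$ are $\F$-measurable, and $\tau>0$ almost surely. By \eqref{eq-key},
\begin{equation}\label{eq-B}
 \Pi B=JKW^\top B+JZ+\Pi Z',\qquad Z=\sum_{i\in\mathcal I}\zeta_iy_i^\top,\qquad
 Z'=\sum_{i\in\mathcal I}\xi_i'y_i^\top.
\end{equation}

\textbf{Step 3: The noise that the filter cannot see.} We show that
\begin{equation}\label{eq-fresh}
 \|Z'\|\lesssim\sqrt d\,\tau\lesssim\|\Pi B\|,
\end{equation}
where each inequality holds with probability at least $0.99$. By (F1),
$\E[\|Z'\|_F^2\mid\F]\le\gamma^{-1}d\tau^2$, so the first is Markov's inequality. For the second,
let $Q$ project onto the orthogonal complement of the columns of $U$ and $W$. Then $Q$ has rank at
least $d-2r$, and $Q\Pi B=QZ'$. Choose an $\F$-measurable coordinate $k$ with
$\tau_k^2:=\sum_{i\in\mathcal I}y_{ik}^2\ge\tau^2/r$. Given $\F$, the $k$th column of $QZ'$ has law
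$\N(0,\gamma^{-1}\tau_k^2Q)$. For large $d$, its squared norm is at least
$\gamma^{-1}\tau_k^2d/2$ with probability at least $0.99$.

\textbf{Step 4: The regression residual.} We show that, with probability at least $0.97$,
\begin{equation}\label{eq-Z}
 \|Z\|\lesssim\eta\sqrt n\,\tau.
\end{equation}
Write $Z=Z_0+Z_1$, where $Z_0$ collects the corrupted pairs and $Z_1$ the clean ones. Given $\F$
and all the $c_i$, the $\zeta_i$ in $Z_0$ are independent and centered with covariance at most
$\gamma^{-1}I_r$, by (F2). So $\E[\|Z_0\|_F^2\mid\F]\le\gamma^{-1}r\tau^2$. Markov's inequality
gives $\|Z_0\|\lesssim\tau\le\eta\sqrt n\,\tau$ with probability at least $0.99$.

For the clean pairs, put $g=\E[c\|\zeta\|\mid u,\tx]$, and let $g_i$ be its value at pair $i$. Then
\[
 \E[\|Z_1\|\mid\F]\le\sum_{i\in\mathcal I}g_i\|y_i\|\le\tau\Big(\sum_ig_i^2\Big)^{1/2},
\]
where the last sum runs over the whole second half. Two more applications of Markov's inequality
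give \eqref{eq-Z}, once we show that
\begin{equation}\label{eq-g}
 \E g^2\lesssim\eta^2.
\end{equation}
Since $\E g^2\le\E\|\zeta\|^2\le\gamma^{-1}r$, this is clear for $\eta\ge1/2$. Let $\eta<1/2$, and
let $\ell$ be the likelihood ratio of $(z,\xi,\tx)$ under $c=1$ against $c=0$. It is a function of
$\psi=(z,\tU^\top\tx/\sqrt b)\in\R^{2r}$ alone, because $(\xi,\tPi\tx)$ is independent of
$(c,\psi)$. The vector $\psi$ is $\N(0,I)$ given $c=0$ and $\N(0,\Omega)$ given $c=1$, where
$\Omega$ has eigenvalues $1\pm b^{-1/2}\in(0,2)$. Thus $\ell^2$ times the $\N(0,I)$ density is
proportional to $\exp(-\frac12\psi^\top(2\Omega^{-1}-I)\psi)$, and $2\Omega^{-1}-I$ is positive
definite. Moreover $\|\zeta\|\le\|W^\top\xi\|+\|z\|$, because $0\preceq K\preceq I$, and
$W^\top\xi\sim\N(0,\gamma^{-1}I_r)$ is independent of $\psi$. It follows that
$\E_0[\ell^2\|\zeta\|^2]\lesssim1$. By the definition of $g$ and Cauchy--Schwarz,
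\[
 \E g^2=\E[c\|\zeta\|g]=\eta\,\E_0[\ell\|\zeta\|g]\lesssim\eta\,(\E_0g^2)^{1/2}
 \le\eta\,(2\,\E g^2)^{1/2}.
\]
This proves \eqref{eq-g}.

\textbf{Step 5: The inherited error survives.} By \eqref{eq-J} and \eqref{eq-Z},
$\|JZ\|\lesssim\eps\eta\sqrt n\,\tau\asymp\sqrt d\,\tau$. Combining this with (F3),
\eqref{eq-J}, \eqref{eq-B} and \eqref{eq-fresh},
\[
 \eps\|W^\top B\|\lesssim\|JKW^\top B\|\le\|\Pi B\|+\|JZ\|+\|Z'\|\lesssim\|\Pi B\|.
\]
Since $\|(I-WW^\top)U\|=\|J\|\le1/2$, we also have
$\|B\|\le\|W^\top B\|+\frac12\|B\|+\|\Pi B\|$. Therefore
\begin{equation}\label{eq-ratio}
 \eps\|B\|\lesssim\|\Pi B\|,
\end{equation}
and $B\ne0$ by \eqref{eq-fresh}.

\textbf{Step 6: Passing to the singular subspaces.} Write $S=S_\phi$,
$\SVD_r(S)=V\Lambda_S\tV^\top$ and $\delta=\err(S)$. If $\delta>1/2$, we are done. Otherwise the
identity $S=V\Lambda_S\tV^\top+S(I-\tV\tV^\top)$ gives $\|\Pi S\tU\|\le2\delta\|S\|$, while
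\[
 \|S\tU\|\ge\|V^\top S\tU\|=\|\Lambda_S\tV^\top\tU\|\ge\sqrt{1-\delta^2}\,\|S\|\ge\|S\|/2.
\]
So $\|\Pi B\|\le4\delta\|B\|$, and \eqref{eq-ratio} yields $\ERR\ge\delta\gtrsim\eps$. The seven
events hold together with probability at least $0.93$. \qed

\section{A proof of Theorem~\ref{thm-repeat}}\label{app-repeat}

For $\eta\ge r^{-2}$, use Theorem~\ref{thm-main}. For $\eta<r^{-2}$, the target is
$T_0=\sqrt r\,\omega T_1$, where $\omega:=\kappa^2\eta\sqrt r$. Let $c_2\le c_1$ be a small absolute
constant. If $\omega>c_2$, then $T_1\lesssim T_0$, and Algorithm~\ref{alg-one} with a sufficiently
negative threshold suffices. So assume $\omega\le c_2$, and use Algorithm~\ref{alg-many}.

\textbf{Step 1: The schedule.} Since $1-\lambda\ge3/(4\kappa)$, the factor $\lambda+C\eta\sqrt r$
in Proposition~\ref{prop-zero} is at most $\mu:=1-1/(2\kappa)$. Let $L$ be the least integer with
$\mu^L\le\omega$, so that $L\lesssim\kappa\log(2/\eta)$. For $0\le j<L$, set
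\[
 N_j=\lfloor n\mu^j/(4\kappa)\rfloor,\qquad s_j=(j+1)D.
\]
Then $\sum_jN_j\le n/2$. For these $j$ we have $\kappa^2\eta\le\omega<\mu^j$ and
$\mu^{-j}\ge(j+1)/(2\kappa)$. Hence
\[
 \frac{n\mu^j}\kappa=\frac{D\mu^j}{\eta^2\eps^2}\ge\frac{D\kappa^4\mu^{-j}}{\eps^2}
 \ge\frac{s_j}{2\eps^2}.
\]
By \eqref{eq-n}, this gives $N_j\ge Cs_j$ and $N_j\ge n\mu^j/(8\kappa)$.

\textbf{Step 2: The recursion.} Let $\delta_L$ be the teacher's operator norm error, so that
$\delta_L\le C\eps\le1/2$ by \eqref{eq-teacher}. Let $\delta_j$ be the error after round $j$. The
scoring matrix $W\tW^\top$ has $r$ equal nonzero singular values. So whenever
$\delta_{j+1}\le1/2$, Proposition~\ref{prop-zero} gives, with conditional probability at least
$1-e^{-s_j}/4$,
\[
 \mu^j\delta_j\le\mu^{j+1}\delta_{j+1}+C\sqrt r\,\eta\eps\,(j+1)\mu^{j/2}.
\]
We have $\sum_{k\ge0}(k+1)\mu^{k/2}=(1-\sqrt\mu)^{-2}\le16\kappa^2$. Summing the recursion from
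round $L-1$ down to round $j$ therefore gives
\[
 \mu^j\delta_j\le\omega\delta_L+16C\omega\eps\le C'\omega\eps
\]
for an absolute constant $C'$. As $\mu^j>\omega$, this implies $\delta_j\le C'\eps\le1/2$, so the
induction continues to $j=0$. There it yields
$\ERR\le\sqrt r\,\delta_0\lesssim\omega T_1\le T_0$. The total failure probability is at most
$\frac14e^{-D}+\frac14\sum_{j\ge0}e^{-(j+1)D}\le e^{-D}$. \qed

\end{document}
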